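\documentclass[11pt, leqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath, amssymb, mathtools}
\usepackage[square, authoryear]{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}

\title[Lower bounds for SGL Fourier transforms]{Lower bounds for SGL Fourier transforms for scattered data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The spherical Gauss-Laguerre (SGL) basis functions are orthonormal polynomials on $\R^3$ for the Gaussian weight. W\"ulker's fast transform uses the non-equispaced FFT (NFFT) to evaluate SGL expansions of bandwidth $B$ at scattered points in a ball of radius $\rho$. The interplay of $\rho$ and $B$ was left open. We determine, up to constant factors, the least cutoff parameter with which local evaluation of arbitrary linear data on the NFFT grid can attain a given unweighted absolute error. We also determine, up to factors polynomial in $B$, the least condition number of the transformation matrix over all points in the ball and all diagonal row and column scalings. For fixed oversampling and accuracy, a cutoff parameter $o(B)$ is possible exactly when this condition number grows superexponentially. Without scaling, and with polynomially many points anywhere in $\R^3$, the least condition number is $(2.448\ldots)^B$ up to polynomial factors, and only $\mathcal{O}(B^2 \log(B/\varepsilon))$ of the roughly $B^3/3$ singular values can exceed $\varepsilon$ times the largest.
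\end{abstract}

\maketitle

\section{Introduction}
Write $|x|$ for the Euclidean length of $x \in \R^3$, and $[r,\vartheta,\varphi]$ for its spherical coordinates. Let $H$ be the Hilbert space of complex-valued functions on $\R^3$ with the norm
\[
\|f\| \coloneqq \Big(\int_{\R^3} |f(x)|^2\, \e^{-|x|^2} \dd x\Big)^{1/2}.
\]
An orthonormal basis of $H$ is given by the \emph{spherical Gauss-Laguerre} (SGL) \emph{basis functions}
\[
H_{nlm}(x) \coloneqq \sqrt{\frac{2(n-l-1)!}{\Gamma(n+1/2)}}\; L_{n-l-1}^{(l+1/2)}(r^2)\, r^l\, Y_{lm}(\vartheta,\varphi), \qquad |m| \le l < n,
\]
which are built from Laguerre polynomials and spherical harmonics \citep{PW}. Those with $n \le B$ span the space $V_B$ of functions of \emph{bandwidth} $B$. Throughout, $B \ge 2$ and
\[
d \coloneqq B-1, \qquad K \coloneqq \dim V_B = B(B+1)(2B+1)/6 \le B^3.
\]
For points $x_0,\dots,x_{M-1}$ in the ball $\B_\rho \coloneqq \{|x| \le \rho\}$, the \emph{transformation matrix}
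\[
\Lambda \coloneqq [H_{nlm}(x_i)] \in \mathbb{C}^{M \times K}
\]
maps the coefficient vector $\hat f$ of $f \in V_B$ to the values $f(x_i)$. Note that $\|\hat f\|_2 = \|f\|$.

The \emph{non-lattice fast SGL Fourier transform} (NFSGLFT) of \citet{W} applies $\Lambda$ approximately. It rests on the map
\[
\chi(\omega,\vartheta,\varphi) \coloneqq \rho \cos^2(\omega/2)\, [\sin\vartheta\cos\varphi,\ \sin\vartheta\sin\varphi,\ \cos\vartheta]
\]
from the torus $\mathbb{T}^3 = \R^3/2\pi\mathbb{Z}^3$ onto $\B_\rho$. The trigonometric polynomial $f \circ \chi$ is evaluated at the preimage $\tilde x \coloneqq [\arccos(2r/\rho-1),\vartheta,\varphi]$ of each target point $x$ by the NFFT \citep{PST}, with an oversampling factor $\sigma$ and a cutoff parameter $q$. Each point costs $\mathcal{O}(q^3)$ steps, against $\mathcal{O}(B^3)$ for direct summation. By \citep[Thm.~7.1]{W}, the absolute error is at most a constant times
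\begin{equation}\label{eq:old}
B^{7/2}\, a_{\rho,B}\, \exp\Big(b_{\rho,B}\,(B+1/2)^{1-1/\e} + \frac{\rho^2}{2} - \frac{q\pi}{2}\Big)\, \|\hat f\|_1
\end{equation}
with explicit coefficients $a_{\rho,B}$ and $b_{\rho,B}$. For fixed $\rho$, a cutoff $q = o(B)$ therefore suffices. However, W\"ulker's experiments showed a rapid growth of the error with $\rho$, and slow convergence of the conjugate-gradient method used for the inverse transform. He left the interplay of $\rho$ and $B$ to further research.

In this paper, we determine how far these results can be improved. To cover every choice of the NFFT window, we work with the following class of algorithms, in exact arithmetic.

\begin{definition}\label{def:scheme}
Let $\sigma \ge 2$ and $q \ge 1$ be integers, and $h \coloneqq \pi/(2\sigma B)$. A \emph{gridding scheme} for $V_B$ on $\B_\rho$ has two stages. The first stores one number at each point of the grid $h\mathbb{Z}^3/2\pi\mathbb{Z}^3$. These numbers are arbitrary linear functionals of $f$, independent of the target points. For $x \in \B_\rho$, the second stage returns a value $\tilde f(x)$. This is an arbitrary function of $x$ and of the numbers stored within distance $qh$ of $\tilde x$ in the maximum norm. The \emph{error} of the scheme is
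\[
E \coloneqq \sup\big\{|f(x)-\tilde f(x)| : f \in V_B,\ \|f\| \le 1,\ x \in \B_\rho\big\}.
\]
We denote by $q^* = q^*(B,\rho,\sigma,\varepsilon)$ the least $q$ for which some gridding scheme has $E \le \varepsilon$.
\end{definition}

The NFSGLFT is a gridding scheme. For the inverse transform, W\"ulker suggested the techniques of \citep[Chap.~5]{Ku}, which include weights for the samples and damping factors for the coefficients. These two are diagonal scalings of $\Lambda$.

\begin{definition}
We denote by $\kappa^* = \kappa^*(B,\rho)$ the infimum of the spectral condition number $\cond(W\Lambda\hat W)$ over all $M \ge K$, all $x_0,\dots,x_{M-1} \in \B_\rho$, and all invertible diagonal matrices $W$ and $\hat W$.
\end{definition}

The quantities $q^*$ and $\kappa^*$ are governed by two functions that change form at the same radius:
\begin{align*}
U_d(\rho) &\coloneqq \begin{cases} \rho^2/2 & \text{if } \rho \le 2\sqrt d,\\ d\,(1+2u+\e^{-2u}) & \text{if } \rho = 2\sqrt d \cosh u,\ u > 0,\end{cases}\\
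\Delta_d(\rho) &\coloneqq \begin{cases} d \arcosh(4d/\rho^2) - \sqrt{d^2-\rho^4/16} & \text{if } \rho \le 2\sqrt d,\\ 0 & \text{otherwise.}\end{cases}
\end{align*}
Theorems \ref{thm:cutoff} and \ref{thm:scaled} state that, uniformly in $B \ge 2$, $\rho > 0$, $\sigma \ge 2$, and $0 < \varepsilon \le 1$,
\[
q^* \asymp \min\bigg\{B,\ 1+\frac{U_d(\rho)+\ln(1/\varepsilon)}{\ln\big(\sigma(1+\sqrt B/\rho)\big)}\bigg\},
\qquad
\ln\kappa^* = \Delta_d(\rho) + \mathcal{O}(\ln B).
\]
Table \ref{tab} lists the main regimes. For fixed $\sigma$ and $\varepsilon$, the cutoff can be $o(B)$ only on balls from which inversion is superexponentially ill-conditioned (Corollary \ref{cor:final}). We also remove the subexponential factor from \eqref{eq:old}. Finally, Theorem \ref{thm:unscaled} concerns the unscaled matrix $\Lambda$, which is the one inverted in \citep{W}. For polynomially many points, its $k$th singular value is smaller than the first by a factor $\e^{-ck/B^2}$, and its condition number is at least $(2.448\ldots)^B$, both up to powers of $B$. A single point set shows that neither the order $k/B^2$ nor the base $2.448\ldots$ can be improved.

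\begin{table}[ht]\small
\caption{Least cutoff parameter and least scaled condition number as $B \to \infty$, for fixed $\sigma$, $\varepsilon$, $\alpha \in (0,1/2)$, and $t \in (0,1)$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
\textbf{Radius} & $q^*$ & $\ln\kappa^*$\\\hline
$\rho$ fixed & $\Theta(1)$ & $d\ln\big(8d/(\e\rho^2)\big)+\mathcal{O}(\ln B)$\\
$\rho = B^\alpha$ & $\Theta(B^{2\alpha}/\ln B)$ & $(1-2\alpha)B\ln B+\mathcal{O}(B)$\\
$\rho = 2\sqrt{td}$ & $\Theta(B)$ & $\big(\arcosh(1/t)-\sqrt{1-t^2}\,\big)B+\mathcal{O}(\ln B)$\\
$\rho \ge 2\sqrt d$ & $\Theta(B)$ & $\mathcal{O}(\ln B)$
\end{tabular}
\end{table}

For the NFFT, error estimates are available for many particular windows, see \citep{PT}. The closest earlier work on conditioning is univariate. \citet{G83,G11} studied Vandermonde-like matrices of orthogonal polynomials, including the numerical optimization of nodes and scalings. \citet{B95,B00} related optimal conditioning to polynomial extremal problems and found the optimal exponential rates for real Vandermonde matrices, with and without row scaling. We follow this general approach. Singular value decay of real Vandermonde matrices was derived from displacement structure by \citet{BT}. \citet{SU} express the rate of ill-conditioning of Vandermonde-like matrices through the logarithmic potential of a given node distribution. In several variables, \citet[Thm.~2.1]{BJP} bound the $L^2$ norm of a Hermite expansion of degree $N$ by $C\e^{\frac12 N\ln(N+1)+CN}$ times its $L^2$ norm on a fixed open set. With $N = 2d$, this agrees to leading order with the first row of Table \ref{tab}. The critical radius $2\sqrt d$ is the classical one of \citet{MS}. The tools in Sections \ref{sec:growth} and \ref{sec:extremal} are quantitative forms of standard arguments of weighted approximation \citep{ST}. We prove them because we need uniformity in $\rho$.

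We proceed as follows. Section \ref{sec:growth} collects upper bounds for functions in $V_B$, and Section \ref{sec:extremal} constructs functions that nearly attain them. The cutoff parameter is treated in Section \ref{sec:cutoff}, the unscaled matrix in Section \ref{sec:unscaled}, and the scaled matrix in Section \ref{sec:scaled}. Section \ref{sec:discussion} combines the results and discusses their scope.

\begin{notation}
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $X \lesssim Y$ for $X \le CY$, and $X \preceq Y$ for $X \le B^C Y$. The two-sided versions are $\asymp$ and $\approx$, respectively. Further,
\[
\|f\|_\rho \coloneqq \max_{x\in\B_\rho}|f(x)|, \qquad \|f\|_\rho^* \coloneqq \max_{x\in\B_\rho}|f(x)|\,\e^{-|x|^2/2}.
\]
\end{notation}

\section{Growth of bandlimited functions}\label{sec:growth}
The space $V_B$ is spanned by the functions $r^{2j+l}Y_{lm}$ with $j+l \le d$. Its elements are thus polynomials of degree at most $2d$. The decomposition of a polynomial $p$ on $\R^3$ into harmonic components shows that
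\begin{equation}\label{eq:product}
|x|^{2j}\,p(x) \in V_B \qquad\text{whenever } j+\deg p \le d.
\end{equation}

By differentiation, one checks that
\begin{equation}\label{eq:var}
U_d(\rho) = \min_{0<w\le1}\Big(\frac{w\rho^2}{1+w}-d\ln w\Big), \qquad
\Delta_d(\rho) = \max_{u\ge0}\Big(2du-\frac{\rho^2}{4}\sinh 2u\Big).
\end{equation}
From now on, $w$ denotes the minimizer. It equals $1$ if $\rho \le 2\sqrt d$, and otherwise $w\rho^2 = d(1+w)^2$. We set $U_0 \coloneqq 0$. For $0 \le j \le d$, it follows that
\begin{equation}\label{eq:U}
\begin{gathered}
w\rho^2 \le \min\{\rho^2,4d\}, \qquad \tfrac12\min\{\rho^2,4d\} \le U_d(\rho) \le \tfrac12\rho^2,\\
0 \le \rho\,U_d'(\rho) \le 4d, \qquad U_j(\rho) \ge (j/d)\,U_d(\rho).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:mehler}
For $f \in V_B$, $\rho > 0$, and $x,y \in \R^3$, we have
\[
|f(x+\mathrm{i}y)| \lesssim B^{3/4}\exp\Big(U_d(\rho)+\frac{w}{1+w}\,(|x|^2-\rho^2)+2\sqrt{dw}\,|y|\Big)\,\|f\|.
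\]
In particular,
\begin{equation}\label{eq:upper}
\|f\|_\rho \lesssim B^{3/4}\,\e^{U_d(\rho)}\,\|f\|, \qquad \|f\|_\rho^* \lesssim B^{3/4}\,\|f\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal{H}_\alpha$, $\alpha \in \mathbb{N}_0^3$, be the tensor-product Hermite polynomials, normalized in $H$. For $0<t<1$, Mehler's formula gives
\[
\sum_\alpha t^{\deg\mathcal{H}_\alpha}\,|\mathcal{H}_\alpha(x+\mathrm{i}y)|^2 = \pi^{-3/2}(1-t^2)^{-3/2}\exp\Big(\frac{2t|x|^2}{1+t}+\frac{2t|y|^2}{1-t}\Big).
\]
Since $\deg f \le 2d$, the Cauchy-Schwarz inequality yields
\[
|f(x+\mathrm{i}y)| \le (1-t)^{-3/4}\,t^{-d}\exp\Big(\frac{t|x|^2}{1+t}+\frac{t|y|^2}{1-t}\Big)\,\|f\|.
\]
Choose $t = w/(1+s)$ with $s = 1/d+|y|\sqrt{w/d}$. Then $t/(1+t) \le w/(1+w)$ and
\[
\frac{1}{1-t} \le 1+\frac1s \le B, \qquad t^{-d} \le w^{-d}\,\e^{1+\sqrt{dw}\,|y|}, \qquad \frac{t|y|^2}{1-t} \le \frac{w|y|^2}{s} \le \sqrt{dw}\,|y|.
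\]
The first claim now follows from \eqref{eq:var}. Applying it with $y=0$ and radius $|x|$ gives \eqref{eq:upper}.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $1 \le \nu \le d$, and let $T$ be the Taylor polynomial of degree $\nu-1$ of $f \in V_B$ at a point $x' \in \B_\rho$. If $x \in \R^3$ and $\theta \coloneqq |x-x'|\sqrt{dw}/\nu \le 1/2$, then
\[
|f(x)-T(x)| \lesssim B^{3/4}\,\e^{U_d(\rho)}\,(\e^7\theta)^\nu\,\|f\|.
\]
\end{lemma}

\begin{proof}
Let $v$ be the direction of $x-x'$, and $R \coloneqq \nu/\sqrt{dw}$. By \eqref{eq:U},
\[
w(2\rho R+R^2)+2\sqrt{dw}\,R \le 4\nu+\nu^2/d+2\nu \le 7\nu.
\]
Lemma \ref{lem:mehler} thus gives $|f(x'+\zeta v)| \lesssim B^{3/4}\e^{U_d(\rho)+7\nu}\|f\|$ for all complex $\zeta$ with $|\zeta| \le R$. By Cauchy's estimates, the Taylor remainder at $\zeta = \theta R$ is at most $2\theta^\nu$ times this bound.
\end{proof}

The functions $H_{nlm}\,\e^{-|x|^2/2}$ are eigenfunctions of the harmonic oscillator $-\nabla^2+|x|^2$ with the eigenvalues $4n-2l-1$. As $-\nabla^2$ is non-negative, every $f \in V_B$ satisfies
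\begin{equation}\label{eq:energy}
\int_{\R^3}|x|^2\,|f(x)|^2\,\e^{-|x|^2}\dd x \le \sum_{n,l,m}(4n-2l-1)\,|\hat f_{nlm}|^2 \le 4B\,\|f\|^2.
\end{equation}
The region $|x| > 3\sqrt B$ hence contributes at most $4/9$ of $\|f\|^2$, so that
\begin{equation}\label{eq:local}
\|f\| \lesssim B^{3/4}\,\|f\|^*_{3\sqrt B}.
\end{equation}

\begin{lemma}\label{lem:BW}
For $f \in V_B$ and $|x| = \rho\cosh u$ with $u \ge 0$, we have
\[
|f(x)| \le \e^{2du}\,\|f\|_\rho, \qquad |f(x)|\,\e^{-|x|^2/2} \le \exp\Big(2du-\frac{\rho^2}{4}\sinh 2u\Big)\,\|f\|_\rho^*.
\]
Consequently, $\|f\| \lesssim B^{3/4}\,\e^{\Delta_d(\rho)}\,\|f\|_\rho^*$.
\end{lemma}

\begin{proof}
Let $v \coloneqq x/|x|$. The functions
\[
F(z) \coloneqq z^{-2d}f\big(\tfrac{\rho}{2}(z+z^{-1})\,v\big) \qquad\text{and}\qquad F(z)\exp\big(-\tfrac{\rho^2}{4}(1+z^{-2})\big)
\]
are holomorphic for $1 \le |z| \le \infty$. On the unit circle, they are bounded by $\|f\|_\rho$ and $\|f\|_\rho^*$, respectively. The maximum principle at $z = \e^u$ gives both inequalities. The last claim follows from \eqref{eq:var} and \eqref{eq:local}.
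\end{proof}

We shall also use \emph{Fekete points}. Let $\Omega$ be a positive continuous weight, and let $x_0,\dots,x_{K-1} \in \B_\rho$ maximize $|\det[\Omega(x_i)H_{nlm}(x_i)]|$. By Cramer's rule, the associated Lagrange functions in $\Omega V_B$ are bounded by one on $\B_\rho$. Hence,
\begin{equation}\label{eq:fekete}
\max_{x\in\B_\rho}\Omega(x)|f(x)| \le K\max_i \Omega(x_i)|f(x_i)|, \qquad f \in V_B.
\end{equation}

\section{Extremal radial polynomials}\label{sec:extremal}
We now show that \eqref{eq:upper} and Lemma \ref{lem:BW} are sharp up to powers of $B$. For this, we use the classical device of placing zeros at the quantiles of a weighted equilibrium measure.

\begin{lemma}\label{lem:P}
Let $1 \le j \le d$ and $0 < \rho \le 2\sqrt j$. There is a real polynomial $P$ of degree $j$, increasing on $[\rho^2,\infty)$, such that
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $|P(y)|+|yP'(y)| \lesssim j^5\,\e^{y/2}$ for $0 \le y \le \rho^2$,
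\item $P(r^2) \ge \exp\big(r^2/2+2ju-\frac{\rho^2}{4}\sinh 2u\big)$ for $r = \rho\cosh u$, $u \ge 0$,
\item the function $g(x) \coloneqq P(|x|^2)$ has the norm $\|g\| \approx \e^{\Delta_j(\rho)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a \coloneqq \rho^2/4 \le j$ and $y(\theta) \coloneqq 2a(1+\cos\theta)$. The measure $\mathrm{d}\lambda \coloneqq \pi^{-1}(j-a\cos\theta)\dd\theta$ on $[0,\pi]$ is positive and has mass $j$. Choose $0 = \theta_0 < \dots < \theta_j = \pi$ so that each subinterval has mass one. With $y_k \coloneqq y(\theta_k)$, we set
\[
P(y) \coloneqq \e^a\prod_{k=1}^j\frac{y-y_k}{a}, \qquad I_k(y) \coloneqq \int_{\theta_{k-1}}^{\theta_k}\ln\frac{|y-y(\theta)|}{a}\dd\lambda(\theta).
\]
All zeros of $P$ lie in $[0,\rho^2)$, which gives the monotonicity. For $y = a(2+z+z^{-1})$ with $|z| \ge 1$, we have $(y-y(\theta))/a = z(1-\e^{\mathrm{i}\theta}/z)(1-\e^{-\mathrm{i}\theta}/z)$. The integrand of $I_k$ therefore has the cosine series $\ln|z|-2\sum_{n\ge1}\operatorname{Re}(z^{-n})\cos(n\theta)/n$, which converges in $L^2$. It follows that
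\begin{equation}\label{eq:potential}
a+\sum_{k=1}^j I_k(y) = a+j\ln|z|+a\operatorname{Re}(1/z).
\end{equation}
If $y \ge \rho^2$, then $(y-y_k)/a \ge \e^{I_k(y)}$ for all $k$. Taking $z = \e^{2u}$ in \eqref{eq:potential} proves (ii).

Now let $y = y(\psi) \in [0,\rho^2]$, so that \eqref{eq:potential} equals $y/2$. For $\theta,\psi \in [0,\pi]$, we have $|y(\psi)-y(\theta)|/a \ge 4(\theta-\psi)^2/\pi^2$. Since the density of $\lambda$ is at most $2j/\pi$,
\begin{equation}\label{eq:cell}
I_k(y) \ge \frac{2j}{\pi}\int_{-\pi/(4j)}^{\pi/(4j)}\ln\frac{4t^2}{\pi^2}\dd t = -\ln(4\e^2j^2), \qquad k = 1,\dots,j.
\end{equation}
Choose $i$ with $y_i \le y \le y_{i-1}$. The factor $|y-y_k|/a$ is at most $\e^{I_k(y)}$ for $k<i$, at most $\e^{I_{k+1}(y)}$ for $i \le k < j$, and at most $4$ for $k=j$. Every integral except $I_i$ occurs here once, so $|P(y)| \le 4(4\e^2j^2)\,\e^{y/2}$. The polynomial $aP'$ is a sum of $j$ such products with one factor omitted. A second use of \eqref{eq:cell} gives $|aP'(y)| \le 4j(4\e^2j^2)^2\,\e^{y/2}$. As $y \le 4a$, this proves (i).

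The upper bound in (iii) follows from (i) and Lemma \ref{lem:BW} for the bandwidth $j+1$. The lower bound follows from (ii), \eqref{eq:var}, and the second estimate in \eqref{eq:upper}.
\end{proof}

\begin{corollary}\label{cor:peak}
For $0 \le j \le d$ and $r \ge 0$, there is a radial function $g \in V_{j+1}$ with $\|g\|=1$ and $g(x) \succeq \e^{U_j(r)}$ for all $|x| \ge r$.
\end{corollary}

\begin{proof}
If $j=0$ or $r \le 2$, take a constant. If $r > 2\sqrt j$, use Lemma \ref{lem:P} with $\rho = 2\sqrt j$. Then $\Delta_j(\rho)=0$, and (ii) reads $P(r^2) \ge \e^{U_j(r)}$. If $2 < r \le 2\sqrt j$, use the lemma with $\rho = r$ and the degree $j' \coloneqq \lceil a\rceil \le j$, where $a = r^2/4 > 1$. Then $P(r^2) \ge \e^{r^2/2}$ and
\[
\Delta_{j'}(r) = \max_{v\ge0}\big((j'-a)v-a(\sinh v-v)\big) \le \max_{v\ge0}\,(v-v^3/6) < 1.
\]
In the last two cases, it remains to normalize and to use the monotonicity of $P$.
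\end{proof}

\section{Optimal cutoff parameter}\label{sec:cutoff}

\begin{theorem}\label{thm:cutoff}
Let $\rho>0$, $\sigma \ge 2$, and $0 < \varepsilon \le 1$. Put $S \coloneqq \sigma(1+\sqrt B/\rho)$ and $L \coloneqq U_d(\rho)+\ln(1/\varepsilon)$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The NFSGLFT with the Gaussian window of \textnormal{\citep{W}} and $q < \sigma B$ has the error
\[
E \lesssim B^{9/4}\exp\big(U_d(\rho)-q\pi/2\big).
\]
\item Every gridding scheme with $12q \le d$ has the error
\[
E \succeq \e^{U_{d-6q}(\rho)}\Big(\frac{c\,q}{SB}\Big)^{24q}.
\]
\item The least cutoff parameter satisfies $q^* \asymp \min\{B,\ 1+L/\ln S\}$.
\end{enumerate}
\end{theorem}

As usual in the theory of widths \citep{Pi}, the lower bound comes from a function on which the available data vanish. We need the multivariate Remez inequality of \citet{BG}: if $X$ is a measurable subset of a convex body $D \subset \R^3$ and $p$ is a polynomial of degree at most $k$, then
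\begin{equation}\label{eq:remez}
\sup_X|p| \ge \Big(\frac{\vol X}{12\vol D}\Big)^k\max_D|p|.
\end{equation}
It extends to complex $p$ by considering $\operatorname{Re}(\e^{\mathrm{i}\theta}p)$.

\begin{lemma}\label{lem:fool}
Let $1 \le k < d$, and let $X \ne \emptyset$ be a subset of the shell $r \le |x| \le \rho$. Given fewer than $\binom{k+3}{3}$ linear functionals on $V_B$, there is an $f$ in their common kernel with $\|f\|=1$ and
\[
\sup_X|f| \succeq \e^{U_{d-k}(r)}\bigg(\frac{c\,\vol\overline X}{(\rho+\sqrt B)^3}\bigg)^k.
\]
\end{lemma}

\begin{proof}
Take $g$ from Corollary \ref{cor:peak} with $j = d-k$. By \eqref{eq:product}, the products $gp$ with $\deg p \le k$ form a subspace of $V_B$ of dimension $\binom{k+3}{3}$. Hence, some $gp \ne 0$ lies in the common kernel. Scale $p$ so that $\|p\|_{\rho+3\sqrt B} = 1$. Then \eqref{eq:local} and \eqref{eq:upper} give $\|gp\| \lesssim B^{3/2}$. On $X$, we have $g \succeq \e^{U_{d-k}(r)}$. Applying \eqref{eq:remez} to $\overline X \subset \B_{\rho+3\sqrt B}$ shows that $f = gp/\|gp\|$ is as required.
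\end{proof}

Suppose that the output of a scheme on $X$ depends only on these functionals. It is then the same for $f$ and $-f$, and therefore $E \ge \sup_X|f|$.

\begin{proof}[Proof of Theorem \ref{thm:cutoff}]
(a) All steps of the NFSGLFT before the NFFT are exact. They produce the $(4B)^3$ coefficients $\eta$ of a trigonometric polynomial that equals $f\circ\chi$ on $[0,\pi]^2\times[0,2\pi)$, and hence on all of $\mathbb{T}^3$. Parseval's identity and \eqref{eq:upper} give
\[
\|\eta\|_1 \le (4B)^{3/2}\,\|\eta\|_2 \le (4B)^{3/2}\,\|f\|_\rho \lesssim B^{9/4}\,\e^{U_d(\rho)}\,\|f\|.
\]
By \citep[Thm.~2.7]{W}, the three-dimensional NFFT with this window and $\sigma \ge 2$ has an error $\lesssim \|\eta\|_1\,\e^{-q\pi/2}$.

(b) Put $\delta \coloneqq qh < 1$, and let $X$ be the image under $\chi$ of the cube $[0,\delta]\times[\pi/2-\delta,\pi/2]\times[0,\delta]$. The output on $X$ depends on at most $(3q+1)^3$ stored numbers in total. For $k \coloneqq 6q$, we have
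\[
\binom{k+3}{3} = \frac{(3q+1)\big(4(3q+1)^2-1\big)}{3} > (3q+1)^3.
\]
The set $X$ lies in the shell with inner radius $r \coloneqq \rho\cos^2(\delta/2)$. Its volume is $\frac13(\rho^3-r^3)\,\delta\sin\delta \gtrsim \rho^3\delta^4$, so that $\vol X/(\rho+\sqrt B)^3 \gtrsim (q/(SB))^4$. Moreover, \eqref{eq:U} gives
\[
U_{d-k}(\rho)-U_{d-k}(r) \le 4d\ln(\rho/r) \lesssim d\,\delta \lesssim q.
\]
The claim now follows from Lemma \ref{lem:fool}.

(c) We have $S \ge 2\max\{1,\sqrt B/\rho\}$ and $L \ge \min\{\rho^2/2,2d\}$. Consequently,
\begin{equation}\label{eq:BSL}
B \le S^2L, \qquad\text{and thus}\qquad \ln B \le 2\ln S+L.
\end{equation}

For the lower bound, consider a scheme with $E \le \varepsilon$. If $12q>d$, then $q \gtrsim B$. Otherwise, $U_{d-6q} \ge U_d/2$ by \eqref{eq:U}, and (b) yields $L \lesssim \ln B+q\ln(SB/q)$. The first term can be dropped, because $\ln B \le q\ln(\e B/q)$ for $1 \le q \le B$. With \eqref{eq:BSL}, we obtain
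\[
L/q \lesssim \ln(SB/q) \le 3\ln S+\ln(L/q).
\]
Since $S \ge 2$, this forces $L/q \lesssim \ln S$. Together with $q \ge 1$, the lower bound follows.

For the upper bound, we use three schemes. The first stores the $K \le B^3$ coefficients of $f$ on the grid, with period $B$ in each index. Every target point can read all of them when $q = B$, so $q^* \le B$. It remains to prove $q^* \lesssim 1+L/\ln S$. Let $S_0 \coloneqq (9\pi\e^7)^2$.

If $S \le S_0$, put $q \coloneqq \lceil C(1+L)\rceil$ with $C$ large. Either $q > B \ge q^*$, or the NFSGLFT with this cutoff has $E \le \varepsilon$ by (a) and \eqref{eq:BSL}.

If $S > S_0$, we use local Taylor expansions, an idea that appears for the NFFT in \citep{AD}. Put $\nu \coloneqq \lceil C(1+L/\ln S)\rceil$. We may assume $\nu \le d$, since $q^* \le B \le \nu$ otherwise. Partition $\mathbb{T}^3$ into boxes of half-open grid cells, with between $\nu$ and $2\nu$ cells along each edge. In each box, choose a point $t'$. At the grid points of the box, store the at most $\nu^3$ Taylor coefficients of $f$ of order less than $\nu$ at $x' \coloneqq \chi(t')$. With $q = 2\nu$, a target point $x$ with $\tilde x$ in the box can read all of them, and we return $T(x)$. The partial derivatives of $\chi$ have length at most $\rho$, so $|x-x'| \le 6\rho\nu h$. In Lemma \ref{lem:taylor}, we thus have
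\[
\theta \le 6\rho h\sqrt{dw} \le \frac{3\pi\min\{\rho,2\sqrt B\}}{\sigma\sqrt B} \le \frac{9\pi}{S} \le \e^{-7}S^{-1/2}.
\]
Hence, $E \lesssim B^{3/4}\e^{U_d(\rho)}S^{-\nu/2}$. By \eqref{eq:BSL}, this gives $E \le \varepsilon$ if $C$ is large enough.
\end{proof}

For fixed $\sigma$, $\rho \gtrsim \sqrt B$, and $q = o(B)$, part (b) gives $\ln E \ge (1-o(1))\,U_d(\rho)$. In this range, no window can reduce the exponent $U_d(\rho)$ in (a) by a constant factor. A polynomial lower bound also persists when the grid is abandoned.

\begin{corollary}\label{cor:gridfree}
Let $\rho \ge \sqrt B$. Consider a scheme that stores $N$ linear functionals of $f$, independent of the target points, and computes $\tilde f(x)$ from a subset of at most $s \ge 1$ of them that is determined by $x$. Let $J$ be the number of subsets that occur. If $E \le 1$, then
\[
s \gtrsim \Big(\frac{B}{\ln 2J}\Big)^3 \qquad\text{and}\qquad s \gtrsim \Big(\frac{B}{\ln(N+1)}\Big)^{3/4}.
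\]
\end{corollary}

\begin{proof}
In the shell $\sqrt B/2 \le |x| \le \sqrt B$, one subset serves a set $X$ with $\vol\overline X \gtrsim B^{3/2}/J$. Let $k$ be minimal with $\binom{k+3}{3} > s$, so that $1 \le k \lesssim s^{1/3}$. If $k > d/2$, then $s \gtrsim B^3$. Otherwise, Lemma \ref{lem:fool} for this shell and \eqref{eq:U} give $1 \succeq \e^{B/16}(c/J)^k$, and so $k \gtrsim B/\ln 2J$. This proves the first bound. The second follows from it and $J \le (N+1)^s$.
\end{proof}

\section{Singular values of the transformation matrix}\label{sec:unscaled}
Let $s_1 \ge \dots \ge s_K$ be the singular values of $\Lambda$. We define
\[
\gamma \coloneqq \max_{u\ge0}\frac{2u}{\cosh^2u} = 0.8954\ldots, \qquad \e^\gamma = 2.448\ldots.
\]
The maximum is attained at the positive root $u_0$ of $u\tanh u = 1/2$.

\begin{theorem}\label{thm:unscaled}\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)}]
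\item For any $M \ge K$ points in $\R^3$, we have
\[
\cond\Lambda \succeq \frac{\e^{\gamma B}}{\sqrt M} \qquad\text{and}\qquad \frac{s_k}{s_1} \preceq \sqrt M\,\e^{-ck/B^2}, \quad k = 1,\dots,K.
\]
\item There are $K$ points in the ball of radius $\sqrt{2\gamma d}$ for which
\[
\cond\Lambda \preceq \e^{\gamma B} \qquad\text{and}\qquad \frac{s_k}{s_1} \succeq \e^{-Ck/B^2}, \quad k = 1,\dots,K.
\]
\end{enumerate}
\end{theorem}

The reason for the decay is that the rows of $\Lambda$ grow so fast with the radius that only an outer shell of points contributes.

\begin{proof}
(a) Let $\rho \coloneqq \max_i|x_i|$. We may assume $\rho>0$, as $\Lambda$ has rank one otherwise. By Corollary \ref{cor:peak},
\begin{equation}\label{eq:s1}
s_1 \succeq \e^{U_d(\rho)}.
\end{equation}
Also, $s_K \le \sqrt M\,\|f\|_\rho/\|f\|$ for every $f \in V_B\setminus\{0\}$. If $\rho^2 \ge 2\gamma d$, then $U_d(\rho) \ge \gamma d$, and $f=1$ proves the first claim. If $\rho^2 < 2\gamma d$, take $f(x) = T_{2d}(|x|/\rho)$ with the Chebyshev polynomial $T_{2d}$. Then $f \in V_B$ and $\|f\|_\rho=1$. Evaluating at $|x| = \rho\cosh u_0$, we get $\|f\| \succeq \exp(2du_0-\frac{\rho^2}{2}\cosh^2u_0)$ from \eqref{eq:upper}. Since $2u_0 = \gamma\cosh^2u_0$,
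\[
\sqrt M\,\cond\Lambda \succeq \exp\Big(2du_0-\frac{\rho^2}{2}\sinh^2u_0\Big) \ge \e^{\gamma d}.
\]

For the second claim, put $\tau \coloneqq \rho\sqrt{w/d} \le 2$. Fix an integer $1 \le \nu \le d$, and let $\delta \coloneqq \e^{-8}\nu/\sqrt{dw}$, so that $\rho/\delta = \e^8\tau d/\nu$. The shell $\rho-\delta \le |x| \le \rho$ can be covered by $\lesssim 1+(\rho/\delta)^2$ balls of radius $\delta$ with centers in $\B_\rho$. We define a matrix $\Lambda_\nu$ as follows. If $x_i$ lies in the shell, we assign it to a ball containing it, and replace $f(x_i)$ by the value of the Taylor polynomial of degree $\nu-1$ at the center. For all other points, we replace $f(x_i)$ by zero. With an absolute constant $C_1 \ge 8$,
\[
\operatorname{rank}\Lambda_\nu \le k_\nu \coloneqq C_1(\nu^3+\tau^2d^2\nu).
\]
By Lemma \ref{lem:taylor}, the rows of $\Lambda-\Lambda_\nu$ that belong to the shell have a norm $\preceq \e^{U_d(\rho)-\nu}$. Here $k_\nu/d^2 \le 5C_1\nu$. Other rows exist only if $\delta<\rho$. In that case, $\nu < \e^8\tau d$, and thus $k_\nu/d^2 \lesssim \tau\nu$. For such a row,
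\[
\frac{w}{1+w}\,(\rho^2-|x_i|^2) \ge \frac{w\rho\delta}{2} = \frac{\e^{-8}}{2}\,\tau\nu,
\]
so its norm is $\preceq \e^{U_d(\rho)-c\tau\nu}$ by Lemma \ref{lem:mehler}. With \eqref{eq:s1}, we conclude that
\[
s_k \le \|\Lambda-\Lambda_\nu\|_2 \preceq \sqrt M\,\e^{-ck_\nu/d^2}s_1 \qquad\text{for } k > k_\nu.
\]
We have $k_{\nu+1} \le 8k_\nu$ and $k_d \ge K$. For $k>k_1$, it thus suffices to choose $\nu$ with $k_\nu < k \le k_{\nu+1}$. For $k \le k_1 \lesssim B^2$, the claim is trivial.

(b) Let $\rho^2 = 2\gamma d$, and take Fekete points of $\B_\rho$ for $\Omega=1$. By \eqref{eq:fekete}, $\|\Lambda\hat f\|_2 \approx \|f\|_\rho$, and so $s_1 \preceq \e^{\rho^2/2} = \e^{\gamma d}$ by \eqref{eq:upper}. For $|x| = \rho\cosh u$, the definition of $\gamma$ gives $2du \le |x|^2/2$. The first inequality of Lemma \ref{lem:BW} and \eqref{eq:local} then show that $\|f\| \preceq \|f\|_\rho$. Hence, $s_K \succeq 1$, which proves the bound for $\cond\Lambda$.

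This bound implies the claim on $s_k$ when $B$ is bounded or $k \gtrsim B^3$. We may therefore assume that $B$ is large and that $\nu \coloneqq \lceil100k/B^2\rceil$ is at most a small constant times $B$. Let $N \coloneqq \lfloor d/20\rfloor$, and consider the Chebyshev nodes $\frac92B(1+\cos(i\pi/N))$, $i = 0,\dots,N$, of $[0,9B]$. Their spacing is at most an absolute constant $C_2$, and their Lebesgue constant is $\lesssim \ln N$. Let $Z$ consist of the $\nu$ largest nodes not exceeding $\rho^2$. By our assumption,
\[
Z \subset [\rho^2-C_2\nu,\rho^2] \subset [\rho^2/2,\rho^2].
\]
Let $Q$ be the $\nu$-dimensional space of polynomials of degree at most $N$ that vanish at all nodes outside $Z$. For $0 \le l \le d/10$, let $a_l$ be the integer in $(\rho^2-2,\rho^2]$ with the parity of $l$. We consider the functions
\[
f = \sum_{|m|\le l\le d/10}p_{lm}(r^2)\,r^{a_l}\,Y_{lm}, \qquad p_{lm} \in Q.
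\]
They lie in $V_B$, because $N+(a_l-l)/2+l \le (1/20+\gamma+1/20)\,d < d$. They form a space of dimension at least $\nu B^2/100 \ge k$. For $y \in Z$ and all $r \ge 0$,
\[
r^{2a_l}\e^{-r^2} \le (a_l/\e)^{a_l} \le \e^{2-\rho^2}(\rho^2/y)^{\rho^2}\,y^{a_l} \le \e^{2-\rho^2+2C_2\nu}\,y^{a_l}.
\]
The summands of $f$ are orthogonal. We apply \eqref{eq:local} to each, and use $|Y_{lm}| \lesssim \sqrt B$ and the bound for the Lebesgue constant. This gives
\begin{align*}
\|f\|^2 &\preceq \e^{-\rho^2+2C_2\nu}\sum_{y\in Z}\sum_{l,m}|p_{lm}(y)|^2\,y^{a_l}\\
&= \e^{-\rho^2+2C_2\nu}\sum_{y\in Z}\int_{\mathbb{S}^2}|f(\sqrt y\,v)|^2\dd v \ \preceq\ \e^{-\rho^2+2C_2\nu}\,\|f\|_\rho^2.
\end{align*}
The max-min principle now yields $s_k \succeq \e^{\rho^2/2-C_2\nu} \succeq \e^{-Ck/B^2}s_1$.
\end{proof}

\section{Optimal diagonal scaling}\label{sec:scaled}

\begin{theorem}\label{thm:scaled}
For all $\rho>0$, we have $\kappa^*(B,\rho) \approx \e^{\Delta_d(\rho)}$. The upper bound is attained with $M=K$ points, the row scaling $W = \diag[\e^{-|x_i|^2/2}]$, and no column scaling.
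\end{theorem}

For the proof, we write the radial basis functions as $H_{j+1,0,0}(x) = \phi_j(|x|^2)$, so that $\phi_j$ is a positive multiple of $L_j^{(1/2)}$. Let $b_j \coloneqq \sqrt{j(j+1/2)}$. The differentiation formula for the Laguerre polynomials and the confluent Christoffel-Darboux formula \citep[Sects.~3.2 and 5.1]{Sz} read
\begin{equation}\label{eq:laguerre}
y\phi_j' = j\phi_j-b_j\phi_{j-1}, \qquad \sum_{i<j}\phi_i^2 = b_j\,(\phi_j\phi_{j-1}'-\phi_j'\phi_{j-1}).
\end{equation}
A single column of $\Lambda$ may be small at all chosen points. The next lemma excludes this for two consecutive radial columns of sufficiently high index.

\begin{lemma}\label{lem:pair}
If $1 \le j \le d$ and $0 \le y \le 4j+5$, then $|\phi_{j-1}(y)|+|\phi_j(y)| \succeq \e^{y/2}$.
\end{lemma}

\begin{proof}
By Corollary \ref{cor:peak}, the Cauchy-Schwarz inequality, and \eqref{eq:U},
\[
\sum_{i<j}\phi_i(y)^2 \succeq \e^{2U_{j-1}(\sqrt y)} \ge \e^{y-9}.
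\]
The derivative of $L_i^{(1/2)}$ is $-L_{i-1}^{(3/2)}$, and $|L_i^{(\alpha)}(y)| \le \binom{i+\alpha}{i}\e^{y/2}$ for $\alpha,y \ge 0$ \citep[Eq.~22.14.13]{AS}. Hence, $|\phi_i'(y)| \preceq \e^{y/2}$ for $i \le d$. The claim follows from the second identity in \eqref{eq:laguerre}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scaled}]
For the upper bound, take Fekete points of $\B_\rho$ for $\Omega(x) = \e^{-|x|^2/2}$, and $W$ as stated. Then $\|W\Lambda\hat f\|_2 \approx \|f\|_\rho^*$ by \eqref{eq:fekete}. Lemma \ref{lem:BW} and \eqref{eq:upper} give $\e^{-\Delta_d(\rho)}\|f\| \preceq \|f\|_\rho^* \preceq \|f\|$, as required.

For the lower bound, we may assume $\rho \le 2\sqrt d$. Let points in $\B_\rho$ and scalings $W$ and $\hat W$ be given. We normalize $W$ so that $\sum_i|W_{ii}|^2\e^{|x_i|^2} = 1$. Then $\|f\|_W \coloneqq \|W\Lambda\hat f\|_2$ satisfies $\|f\|_W \le \|f\|_\rho^*$. Consider any basis function $H_\mu$ of $V_B$. The norm of $W\Lambda\hat W$ is at least $|\hat W_{\mu\mu}|\,\|H_\mu\|_W$. This matrix maps the vector $\hat W^{-1}\hat f$, of norm at least $|\hat f_\mu|/|\hat W_{\mu\mu}|$, to a vector of norm $\|f\|_W$. The column scaling cancels in the quotient, and we obtain
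\begin{equation}\label{eq:test}
\cond(W\Lambda\hat W) \ge \frac{|\hat f_\mu|\,\|H_\mu\|_W}{\|f\|_\rho^*}, \qquad f \in V_B\setminus\{0\}.
\end{equation}

Take $P$ and $g$ from Lemma \ref{lem:P} with the degree $d$, and write $P = \sum_{j=0}^d g_j\phi_j$. We first find a large coefficient of high index. By (i), we have $I \coloneqq \int_{\B_\rho}g^2\,\e^{-|x|^2}\dd x \preceq 1$. If $\|g\|^2 \le \rho^2I$, then $\e^{\Delta_d(\rho)} \preceq 1$ by (iii), and there is nothing to prove. Otherwise, \eqref{eq:energy} gives
\[
\sum_{j=0}^d(4j+3)\,g_j^2 \ge \rho^2\big(\|g\|^2-I\big) \ge (\rho^2-1)\,\|g\|^2,
\]
that is, $\sum_j(4j+5-\rho^2)\,g_j^2 \ge \|g\|^2$. Hence, there is an index $j$ with
\[
\rho^2 < 4j+5 \qquad\text{and}\qquad |g_j| \succeq \|g\| \succeq \e^{\Delta_d(\rho)}.
\]

If $j=0$, then $\rho^2<5$, and the constant function $H_{1,0,0}$ has $\|H_{1,0,0}\|_W \gtrsim 1$. Since $\|g\|_\rho^* \preceq 1$, we conclude by \eqref{eq:test} with $f=g$.

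If $j \ge 1$, then Lemma \ref{lem:pair} and our normalization show that $\|H_{j+1,0,0}\|_W \succeq 1$ or $\|H_{j,0,0}\|_W \succeq 1$. In the first case, we again take $f=g$. In the second case, we take
\[
f(x) = (j-1)\,P(|x|^2)-|x|^2P'(|x|^2).
\]
By (i), $\|f\|_\rho^* \preceq 1$. By the first identity in \eqref{eq:laguerre}, the coefficient of $\phi_{j-1}$ in $f$ is $b_jg_j$, and $b_j \ge 1$. In both cases, \eqref{eq:test} gives $\cond(W\Lambda\hat W) \succeq \e^{\Delta_d(\rho)}$.
\end{proof}

\section{Discussion}\label{sec:discussion}
For $\rho \le 2\sqrt d$, we have $\Delta_d(\rho) = d\,G(\rho^2/(4d))$ with $G(t) \coloneqq \arcosh(1/t)-\sqrt{1-t^2}$. Here $G(1)=0$ and $G'(t) = -\sqrt{1-t^2}/t$. Thus $G$ is decreasing, $G(t)\to\infty$ as $t\to0$, and $G(t) \asymp (1-t)^{3/2}$ on $[1/2,1]$. By Theorem \ref{thm:scaled}, $\kappa^*$ is therefore polynomially bounded in $B$ if and only if
\[
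\rho \ge 2\sqrt B-\mathcal{O}\big(B^{-1/6}\ln^{2/3}B\big).
\]
The forward transform imposes the opposite requirement on the radius.

\begin{corollary}\label{cor:final}
Fix $\sigma \ge 2$ and $0 < \varepsilon \le 1$, and let $\rho = \rho(B)$. As $B\to\infty$, the following are equivalent:
\[
\textnormal{(i)}\ \ q^* = o(B), \qquad\quad \textnormal{(ii)}\ \ \rho = o(\sqrt B), \qquad\quad \textnormal{(iii)}\ \ (\ln\kappa^*)/B\to\infty.
\]
\end{corollary}

\begin{proof}
Under (ii), we have $L = o(B)$ and $G(\rho^2/(4d))\to\infty$. Theorems \ref{thm:cutoff} and \ref{thm:scaled} then give (i) and (iii). If (ii) fails, then $\rho/\sqrt B$ is bounded away from zero along a subsequence. There, $S$ and $\Delta_d(\rho)/d$ are bounded, and $L/B$ is bounded away from zero. Hence, (i) and (iii) fail.
\end{proof}

In summary, the choice $q = o(B)$ of \citep{W} can be improved for fixed $\rho$, $\sigma$, and $\varepsilon$ to $q = \mathcal{O}(\log B)$ for the NFSGLFT itself, and to $q = \mathcal{O}(1)$ among gridding schemes. However, as soon as the ball is large enough to allow even $\kappa^* \le \e^{\mathcal{O}(B)}$, every gridding scheme with fixed $\sigma$ and $\varepsilon$ needs a window containing $\gtrsim B^3$ grid points, up to a constant depending on these bounds. This is the order of the number of terms in direct summation. Theorem \ref{thm:unscaled} shows further that no choice of polynomially many points makes the unweighted least-squares problem well-conditioned. Some dependence on $M$ is unavoidable there, since repeating points exponentially often imitates the row scaling of Theorem \ref{thm:scaled}.

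The lower bounds of Section \ref{sec:cutoff} concern the unweighted absolute error, which is the quantity estimated in \eqref{eq:old}, and schemes whose first stage is linear and independent of the target points. They make no statement about other error measures or other algorithms. The quantity $q^*$ measures the second stage only, and we have not analyzed the cost of the first stage of the Taylor scheme. Finally, our results are consistent with the error growth and the slow convergence reported in \citep[Sect.~8]{W}, but we have not optimized the constants and make no numerical prediction for the small bandwidths tested there.

\begin{thebibliography}{99}
\bibitem[Abramowitz and Stegun(1972)]{AS} M. Abramowitz and I. A. Stegun. \emph{Handbook of Mathematical Functions}. Dover, 1972.
\bibitem[Anderson and Dahleh(1996)]{AD} C. Anderson and M. D. Dahleh. Rapid computation of the discrete Fourier transform. \emph{SIAM J. Sci. Comput.} 17:913--919, 1996.
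\bibitem[Beauchard et~al.(2018)]{BJP} K. Beauchard, P. Jaming, and K. Pravda-Starov. Spectral inequality for finite combinations of Hermite functions and null-controllability of hypoelliptic quadratic equations. arXiv:1804.04895, 2018.
\bibitem[Beckermann(1995)]{B95} B. Beckermann. \emph{On the Numerical Condition of Polynomial Bases: Estimates for the Condition Number of Vandermonde, Krylov and Hankel Matrices}. Habilitation thesis, Universit\"at Hannover, 1995.
\bibitem[Beckermann(2000)]{B00} B. Beckermann. The condition number of real Vandermonde, Krylov and positive definite Hankel matrices. \emph{Numer. Math.} 85:553--577, 2000.
\bibitem[Beckermann and Townsend(2017)]{BT} B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38:1227--1248, 2017.
\bibitem[Brudnyi and Ganzburg(1973)]{BG} Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7:345--356, 1973.
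\bibitem[Gautschi(1983)]{G83} W. Gautschi. The condition of Vandermonde-like matrices involving orthogonal polynomials. \emph{Linear Algebra Appl.} 52/53:293--300, 1983.
\bibitem[Gautschi(2011)]{G11} W. Gautschi. Optimally scaled and optimally conditioned Vandermonde and Vandermonde-like matrices. \emph{BIT} 51:103--125, 2011.
\bibitem[Kunis(2006)]{Ku} S. Kunis. \emph{Nonequispaced FFT: Generalisation and Inversion}. Dissertation, Universit\"at zu L\"ubeck, 2006.
\bibitem[Mhaskar and Saff(1984)]{MS} H. N. Mhaskar and E. B. Saff. Extremal problems for polynomials with exponential weights. \emph{Trans. Amer. Math. Soc.} 285:203--234, 1984.
\bibitem[Pinkus(1985)]{Pi} A. Pinkus. \emph{$n$-Widths in Approximation Theory}. Springer, 1985.
\bibitem[Potts et~al.(2001)]{PST} D. Potts, G. Steidl, and M. Tasche. Fast Fourier transforms for nonequispaced data: a tutorial. In \emph{Modern Sampling Theory}, pp.~247--270. Birkh\"auser, 2001.
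\bibitem[Potts and Tasche(2021)]{PT} D. Potts and M. Tasche. Uniform error estimates for nonequispaced fast Fourier transforms. \emph{Sampl. Theory Signal Process. Data Anal.} 19, 2021.
\bibitem[Prestin and W\"ulker(2016)]{PW} J. Prestin and C. W\"ulker. Fast Fourier transforms for spherical Gauss-Laguerre basis functions. arXiv:1604.05140, 2016.
\bibitem[Saff and Totik(1997)]{ST} E. B. Saff and V. Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem[Shah and Urschel(2026)]{SU} R. Shah and J. Urschel. On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices. arXiv:2604.15135, 2026.
\bibitem[Szeg\H{o}(1975)]{Sz} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.
\bibitem[W\"ulker(2018)]{W} C. W\"ulker. Fast SGL Fourier transforms for scattered data. arXiv:1809.10786, 2018.
\end{thebibliography}

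\end{document}
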